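Claude

*Autonomous unpublished manuscript*

Letter

# An Iterated-Logarithm Law for Privacy Leakage in Distributed Economic Dispatch With Quadratic Costs Over Tapped Links

Dear Editor,

This letter determines how much an eavesdropper must learn about cost curves when an economic dispatch problem is solved to a given accuracy. We consider $m\ge2$ generators with quadratic costs, inactive generation limits, and independent private data of bounded density and bounded support. They share no secret keys, and all their messages are overheard. If the price is computed with root-mean-square error $\varepsilon$, the least information about the quadratic cost coefficients that an algorithm can disclose is $(m/2+o(1))\ln\ln(1/\varepsilon)$ nats as $\varepsilon\to0$.

In distributed dispatch, generators exchange price estimates until supply meets demand. Xu *et al.* [1] added summable noises to the consensus subgradient method of [2]. They bounded the resulting bias and stated that an eavesdropper cannot infer the exact states, noises or subgradients. This leaves a quantitative question. As the permitted error shrinks, how much do the messages reveal about the costs, and could a better choice of noise, or a different algorithm, keep that amount bounded?

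Existing answers concern particular algorithms or other tasks. Decaying noise was used for differential privacy in [3]. It was shown in [4] that stable iterations with vanishing Laplace or Gaussian noise cannot be differentially private, by comparing problems with different optimizers. Quadratic objectives were reconstructed from gradient iterates in [5]. Mutual-information lower bounds against a global eavesdropper were obtained in [6] for exact maximum and median consensus. None of these bounds the information about costs, beyond that in the solution, for arbitrary dispatch algorithms. Bounds on local sensitivity would not suffice, since a threshold message has unbounded sensitivity but carries only one bit.

Two other lines of work are close to ours. Lai and Robbins [7] showed that stochastic approximation with additive noise accumulates information about the slope at the root at a logarithmic rate. That phenomenon underlies our upper bound. In communication complexity, exact and approximate privacy were studied in [8], [9]. An iterated-logarithm information cost is known for comparing two numbers [10], but it arises from correlated inputs. We borrow the product structure of transcripts [8], the gradual revelation of messages [11], and the covering bound for mutual information [12].

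Under the conditions of the first paragraph, the contributions are as follows. 1) Every algorithm discloses at least $(1-o(1))\ln\ln(1/\varepsilon)$ nats about the quadratic coefficients of each pair of generators. No restriction is placed on the noises, the message alphabets or the number of rounds. 2) With probability at least $1/150$, the eavesdropper can estimate the supply slopes of any given pair with errors whose product is at most $(\ln(1/\varepsilon))^{-1+o(1)}$. 3) A price iteration with geometrically decaying noise matches both bounds. It also attains, to leading order, every division of the leakage that 1) permits.

**Problem formulation:** The dispatch problem is

$$\min\sum_{i=1}^m f_i(g_i)\quad\text{s.t.}\quad\sum_{i=1}^m g_i=\sum_{i=1}^m D_i,\qquad f_i(g)=\frac{g^2}{2s_i}+b_ig,\tag{1}$$

where $D_i$ is the local or virtual demand of generator $i$. Generation limits are taken to be inactive and are omitted. At price $\lambda$, the net supply of generator $i$ is

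$$x_i(\lambda)=s_i\lambda-a_i,\qquad a_i=s_ib_i+D_i .$$

The optimal multiplier is the root of $\sum_i x_i$, namely $\lambda^*=\sum_i a_i/S$ with $S=\sum_i s_i$. The slope $s_i$ is equivalent to the quadratic cost coefficient. Write $\theta_i=(s_i,a_i)$, and let $\omega_i$ collect all other private information and randomness of generator $i$.

*Assumption 1:* The pairs $(\theta_i,\omega_i)$, $i=1,\dots,m$, are independent. Each $\theta_i$ has a density bounded by $\bar p$ and supported in $[s^-,s^+]\times[-\bar a,\bar a]$, where $0<s^-<s^+$.

*Assumption 2:* An algorithm produces messages $Y=(y_1,\dots,y_T)$ in standard Borel spaces, for an arbitrary finite $T$. The sender $i$ of each message is determined by the earlier messages. The message is a Borel function of $(\theta_i,\omega_i)$ and the earlier messages. The eavesdropper knows the algorithm and the prior, sees $Y$, and has unlimited computing power.

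An algorithm is *$\varepsilon$-accurate* if some function $\hat\lambda$ of $Y$ satisfies $\mathbb E(\hat\lambda-\lambda^*)^2\le\varepsilon^2$. An *estimate* is a possibly randomized function of $Y$. Put

$$L=\ln(1/\varepsilon),\qquad \mathcal I_i=I(s_i;Y),\qquad M=ms^+ .$$

The letter $C$ denotes positive constants depending only on $m,s^\pm,\bar a,\bar p$. All results are for $\varepsilon$ below a threshold depending on the same quantities.

*Remark 1:* Written as an ascent on the dual function, the iteration of [1] is

$$\lambda^i(k+1)=\sum_j w^i_j(k)\big(\lambda^j(k)+o_j(k)\big)-\alpha x_i(\lambda^i(k)).$$

It satisfies Assumption 2 for public weights and any locally generated noises, and its last broadcast can serve as $\hat\lambda$. Infinite runs are covered too, because an $\varepsilon$-accurate infinite transcript has a $2\varepsilon$-accurate finite prefix by martingale convergence. Shared keys, secretly correlated virtual demands, untapped links and computational secrecy are outside the model.

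*Remark 2:* The solution itself reveals at most $C$ nats about the slopes. For fixed slopes, the vector $(a_i)$ is a linear function of $(\lambda^*,x_1(\lambda^*),\dots,x_{m-1}(\lambda^*))$ with absolute determinant $S$. The slopes and the solution therefore have a bounded joint density on a bounded set, which bounds their mutual information. The growth proved below is thus caused by the computation.

**Main results:** We begin with a standard fact.

*Lemma 1:* Under Assumptions 1 and 2, the pairs $(\theta_i,\omega_i)$ are conditionally independent given any prefix of $Y$. Consequently, $I((s_i)_{i\in V};Y)=\sum_{i\in V}\mathcal I_i$ for every set $V$ of generators, and $I(\theta;Y)=\sum_i I(\theta_i;Y)$.

The next lemma is the main step. To reach accuracy $\varepsilon$, the eavesdropper's uncertainty about the price must cross about $L$ scales. Skipping many scales at once exposes a slope very precisely. Otherwise, a suitable binary digit of the solution at each scale is slightly correlated with a slope, and these correlations accumulate.

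*Lemma 2:* Let Assumptions 1 and 2 hold for an $\varepsilon$-accurate algorithm. Let $i\ne j$, $1/\ln L\le\delta\le1/12$, and $\ln L\le N\le2(\ln L)^3$. Then at least one of the following holds.

1) For $l=i$ or $l=j$, some estimate satisfies $\mathbb P(|\hat s_l-s_l|\le Ce^{-N})\ge\delta^2-\varepsilon$.

2) Some estimates satisfy $\mathbb P\big(|\hat s_i-s_i|\,|\hat s_j-s_j|\le CN^4/(\delta^2L)\big)\ge1-11\delta$.

*Theorem 1:* Under Assumptions 1 and 2, every $\varepsilon$-accurate algorithm satisfies

$$\mathcal I_i+\mathcal I_j\ge\ln L-15\ln\ln L-C\qquad\text{for all } i\ne j.\tag{2}$$

*Theorem 2:* Under Assumptions 1 and 2, for every $\varepsilon$-accurate algorithm and every $i\neq j$, there are estimates such that

$$\mathbb P\Big(|\hat s_i-s_i|\,|\hat s_j-s_j|\le \frac{C(\ln L)^4}{L}\Big)\ge\frac1{150}.$$

We now give a matching algorithm, with a parameter $r\in[L^{-1/2},1]$. Its broadcasts can be relayed over any strongly connected network without revealing anything more.

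Divide $[s^-,s^+]$ into $\lceil 2(s^+-s^-)/(rs^-)\rceil$ equal cells. Each generator $j\ge2$ first announces the midpoint $\tilde s_j$ of its cell. Set $\lambda(0)=0$. In round $k=0,\dots,K-1$, each generator $j\ge2$ broadcasts

$$y_j(k)=x_j(\lambda(k))+r2^{-k}\zeta_j(k).\tag{3}$$

Generator 1 then solves for $\tilde\lambda(k)$ and broadcasts $\lambda(k+1)$, where

$$x_1(\tilde\lambda(k))+\sum_{j\ge2}\big[y_j(k)+\tilde s_j(\tilde\lambda(k)-\lambda(k))\big]=0,\qquad \lambda(k+1)=\tilde\lambda(k)+2^{-k}\zeta_1(k).\tag{4}$$

The $\zeta_i(k)$ are independent standard Gaussian variables.

*Theorem 3:* Under Assumption 1, algorithm (3)–(4) with $K=\lceil\log_2(C/\varepsilon)\rceil$, for a suitable $C$, is $\varepsilon$-accurate. Moreover:

1) $\mathcal I_1\le\frac12\ln L+\ln r+C$, and $\mathcal I_j\le\frac12\ln L-\ln r+C$ for $j\ge2$.

2) For $r=1$, we have $I(\theta;Y)\le mL+\frac m2\ln L+C$.

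3) For $r=1$, every estimate of any $s_i$ satisfies $\mathbb P(|\hat s_i-s_i|\le\gamma/\sqrt L)\le C/\ln(1/\gamma)$ for $0<\gamma<1$.

Part 3) shows that Theorem 2 is sharp up to the factor $C(\ln L)^4$. The other two parts give the announced law.

*Corollary 1:* Under Assumptions 1 and 2, the infima over $\varepsilon$-accurate algorithms satisfy

$$\inf I(s_1,\dots,s_m;Y)=\frac m2\ln L+O(\ln\ln L),\qquad \inf I(\theta;Y)=mL+\frac m2\ln L+O(\ln\ln L).$$

Given $e_1,\dots,e_m\ge0$, there are $\varepsilon$-accurate algorithms with $\limsup_{\varepsilon\to0}\mathcal I_i/\ln L\le e_i$ for every $i$ if and only if $e_i+e_j\ge1$ for all $i\ne j$.

**Illustration:** Two noise-free replies $x_i(\lambda)$ at distinct prices determine $s_i$ exactly. Announcing $s_i$ rounded to a grid of mesh $\varepsilon$ discloses at least $L-C$ nats. Algorithm (3)–(4) with $r=1$ discloses at most $\frac12\ln L+C$ nats per generator. With $r=L^{-1/2}$, it keeps $\mathcal I_1$ bounded, while each other generator discloses at most $\ln L+C$ nats. By Theorem 1, this doubling is necessary to leading order, and no two generators can both have bounded leakage.

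These are asymptotic laws, and the error term in (2) is too large to give useful numbers at practical accuracies. We do not know whether that term can be made $O(1)$, or whether the probability in Theorem 2 can be made $1-o(1)$.

**Supplementary material:** Write $\mathrm{KL}$ for relative entropy. We use the following standard facts [13]. Pinsker's inequality states that $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$. For every event $E$, data processing gives

$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{5}$$

Finally, $I(U;V\mid W)\le\mathrm{KL}(P\|Q)$ whenever $P$ is the true joint law and $U,V$ are conditionally independent given $W$ under $Q$.

*Proof of Lemma 1:* Use induction on the number of messages. Given the earlier messages, the next one is a function of a single pair $(\theta_i,\omega_i)$. Conditioning on it changes only that factor of the product law. The information identities follow because both prior and posterior are products. ∎

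*Proof of Lemma 2:* Take $(i,j)=(1,2)$ and put $R=e^N\ge L$. Reveal $\theta_3,\dots,\theta_m$ at time zero, and add $x_3+\dots+x_m$ to $x_2$. This shifts $s_2$ by a known amount. A possible slope of $x_1$ and a possible slope of $x_2$ have a sum in $[2s^-,M]$. Let $\lambda(\theta_1,\theta_2)$ denote the root of $x_1+x_2$.

The estimates constructed below use some auxiliary variables. By Lemma 1, these are conditionally independent of the slopes being estimated, given $Y$. The eavesdropper can therefore sample them from their conditional law without changing the probability of success.

*Step 1: Stages.* We first reveal each message gradually. Let $\iota$ be a Borel injection of the message space into $[0,1]$. During the time interval $[l-1,l]$, reveal

$$U_u=u\,\iota(y_l)+W_u,\qquad 0\le u<\infty,$$

after a time change, where $W$ is a fresh Brownian motion. At time $l$, the message is known because $U_u/u\to\iota(y_l)$. Let $\mathcal F_t$, $0\le t\le T$, be the resulting filtration, and let $\pi_t$ be the conditional law of $(\theta_1,\theta_2)$.

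The likelihood factor $\exp(\iota(y_l)U_u-u\,\iota(y_l)^2/2)$ involves only the sender's data, so $\pi_t$ is a product measure. It is weakly continuous in $t$, by dominated convergence for finite $u$ and martingale convergence as $u\to\infty$. By optional stopping, $\pi_\tau$ is the conditional law given $\mathcal F_\tau$ for each stopping time $\tau$.

For two data pairs $\theta,\theta'$, define

$$\Delta_1=|\lambda(\theta_1,\theta_2)-\lambda(\theta_1',\theta_2)|,\qquad \Delta_2=|\lambda(\theta_1,\theta_2)-\lambda(\theta_1,\theta_2')|.$$

Let $n=\lfloor L/(6N)\rfloor-1$. For $1\le k\le n+1$, put $\rho_k=R^{-3k}\ge\sqrt\varepsilon$ and

$$\Gamma_k(t)=\iint\Big(1-\frac{\Delta_1+\Delta_2}{\rho_k}\Big)_+\,d\pi_t(\theta)\,d\pi_t(\theta').$$

This process is continuous. The condition $\Delta_1\le\rho_1$ confines $\theta_1'$ to a strip of area at most $C\rho_1$, so $\Gamma_k(0)\le C\rho_1<\delta$.

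Let $\tau_k$ be the first time at which $\Gamma_k=\delta$, and then call stage $k$ *reached*. If there is no such time, put $\tau_k=T$. Since $\Gamma_{k+1}\le\Gamma_k$, we have $\tau_k\le\tau_{k+1}$.

At time $T$, each price occurring in $\Delta_1,\Delta_2$ has the conditional law of $\lambda^*$. Thus $\mathbb E(\Delta_1+\Delta_2)\le4\varepsilon$ and $\mathbb E(1-\Gamma_{n+1}(T))\le4\sqrt\varepsilon$. By Markov's inequality, all stages are reached except with probability at most $8\sqrt\varepsilon$.

At a reached stage,

$$(\pi_{\tau_k}\otimes\pi_{\tau_k})(\Delta_1+\Delta_2\le\rho_k/2)\le2\delta.\tag{6}$$

Also, there is a $\theta$ for which $\{\theta':\Delta_1+\Delta_2<\rho_k\}$ has $\pi_{\tau_k}$-mass at least $\delta$. Consider the price and net supply of generator 1 at the equilibrium of this $\theta$. Every sufficiently close rational point $(\mu_k,\nu_k)$ has the property that the residuals

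$$u_{1,k}=x_1(\mu_k)-\nu_k,\qquad u_{2,k}=x_2(\mu_k)+\nu_k$$

satisfy

$$\mathbb P(|u_{l,k}|\le2M\rho_k\mid\mathcal F_{\tau_k})\ge\delta,\qquad l=1,2.\tag{7}$$

Choose the first point satisfying (7) in a fixed enumeration of $\mathbb Q^2$, so that it is $\mathcal F_{\tau_k}$-measurable. Note that

$$S(\mu_k-\lambda^*)=u_{1,k}+u_{2,k}.\tag{8}$$

*Step 2: A large residual exposes a slope.* Let $J_l$ be the first reached stage with $|u_{l,k}|>R\rho_k$, or $\infty$ if there is none. Suppose that $\mathbb P(J_2<\infty)\ge\delta$.

The event $\{J_2=k\}$ is determined by $\mathcal F_{\tau_k}$ and $\theta_2$. Conditional independence and (7) show that, with probability at least $\delta^2$, we have $J_2=k<\infty$ and $|u_{1,k}|\le2M\rho_k$. Except with probability at most $\varepsilon$, we also have $|\hat\lambda-\lambda^*|\le\sqrt\varepsilon$.

When these events occur, (8) gives $|\mu_k-\hat\lambda|\ge R\rho_k/(2M)$. Furthermore,

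$$s_1(\mu_k-\hat\lambda)=\nu_k+x_2(\hat\lambda)+u_{1,k}-S(\hat\lambda-\lambda^*).$$

Hence $\hat s_1=(\nu_k+x_2(\hat\lambda))/(\mu_k-\hat\lambda)$, with $k=J_2$, has error at most $6M^2/R$. This proves alternative 1). The case $\mathbb P(J_1<\infty)\ge\delta$ is symmetric.

From now on, assume that both probabilities are below $\delta$. Let $A_k$ be the event that stage $k$ is reached and $J_1,J_2>k$. These events decrease with $k$, and

$$\mathbb P(A_k^c)\le2\delta+8\sqrt\varepsilon\le3\delta.\tag{9}$$

Put $\mathcal G_k=\mathcal F_{\tau_k}\vee\sigma(A_1,\dots,A_k)$. Given $\mathcal F_{\tau_k}$, the event $A_k$ is a product set in $(\theta_1,\theta_2)$. On $A_k$, the conditional law given $\mathcal G_k$ is therefore a product $p_1\otimes p_2$.

Let $\bar s_l$ be the least median of $s_l$ under $p_l$, and put $d_l=|s_l-\bar s_l|$. We omit their dependence on $k$. The medians can be computed from $\mathcal F_{\tau_k}$ whenever $\mathbb P(A_k\mid\mathcal F_{\tau_k})>0$, and are defined arbitrarily otherwise.

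*Step 3: One comparison is correlated with a slope.* Work conditionally on $\mathcal G_k$, on the event $A_k$. Let $[s_1]$ be the cell containing $s_1$ in a fixed grid of mesh $R^{-3}$. Call the cell containing $\bar s_1$ *central*. Define $\beta([s_1])$ to be $1$ above this cell and $-1$ below it. Because $\bar s_1$ is a median, its value on the central cell can be chosen in $[-1,1]$ so that $\int\beta\,dp_1=0$.

For a threshold $z$, set

$$v(\theta_1,\theta_2)=x_1(\lambda(\theta_1,\theta_2))-\bar s_1\lambda(\theta_1,\theta_2),$$

$$B(\theta_1,\theta_2,z)=\operatorname{sign}(v(\theta_1,\theta_2)-z),\qquad \psi(\theta_2,z)=\int\beta B\,dp_1 .$$

Suppose that $s_1$ is not central. Let $c_1$ solve $x_1(c_1)=\bar s_1c_1+z$, and let $c_2$ solve $-x_2(c_2)=\bar s_1c_2+z$. With $\lambda=\lambda(\theta_1,\theta_2)$, we have

$$v-z=(s_1-\bar s_1)(\lambda-c_1),\qquad (s_1+s_2)(\lambda-c_1)=(\bar s_1+s_2)(c_2-c_1).$$

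Thus $\beta B=\operatorname{sign}(c_2-c_1)$. Here $c_2$ does not depend on $\theta_1$, and $c_1$ does not depend on $\theta_2$. Replacing $\theta_2$ by $\theta_2'$ therefore moves $\beta B$ in the same weak direction for every noncentral $\theta_1$. Writing $B'=B(\theta_1,\theta_2',z)$, we obtain

$$|\psi(\theta_2,z)-\psi(\theta_2',z)|\ge\int|B-B'|\,dp_1-2\int_{\rm central}|B-B'|\,dp_1.\tag{10}$$

Next we choose the threshold at random. Using fresh randomness, draw $\theta'\sim p_1\otimes p_2$, and choose $\theta_2^\circ$ from $\theta_2,\theta_2'$ by a fair coin. Put

$$z_k=v(\theta_1',\theta_2^\circ)+\xi,$$

where $\xi$ is independent with density proportional to $1/(|\xi|+\rho_k/R)$ on $|\xi|\le R^2\rho_k$. The normalizing constant is $2\ln(1+R^3)\in[1,8N]$. In particular, the density is at most $R/\rho_k$.

By (8), for $p_1\otimes p_2$-almost all data,

$$|\lambda(\theta_1,\theta_2)-\mu_k|\le CR\rho_k,\qquad |v(\theta_1,\theta_2)-(\nu_k-\bar s_1\mu_k)|\le CR\rho_k.\tag{11}$$

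So the values of $v$ differ by less than $R^2\rho_k$. Moreover,

$$|v(\theta_1,\theta_2)-v(\theta_1,\theta_2')|=d_1\Delta_2,\qquad |v(\theta_1,\theta_2)-v(\theta_1',\theta_2)|\le M\Delta_1 .$$

Up to a null event, $B\ne B'$ exactly when $z_k$ lies between $v(\theta_1,\theta_2)$ and $v(\theta_1,\theta_2')$. Given $\theta,\theta'$, the coin outcome $\theta_2^\circ=\theta_2$ alone gives this event probability at least $\Phi_{1,k}/(16N)$, where

$$\Phi_{1,k}=\frac{d_1\Delta_2}{M\Delta_1+d_1\Delta_2+\rho_k/R}.$$

For central $s_1$, the probability is at most $R^{-3}\cdot CR\rho_k\cdot R/\rho_k=C/R$.

The law of $(\theta_2,\theta_2',z_k)$ is symmetric in its first two entries, and this triple is independent of $\theta_1$. Averaging (10) gives

$$\mathbb E\big[|\psi(\theta_2,z_k)|\;\big|\;\mathcal G_k\big]\ge\frac{\mathbb E[\Phi_{1,k}\mid\mathcal G_k]}{16N}-\frac CR\qquad\text{on }A_k.\tag{12}$$

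*Step 4: Summation over stages.* Let $B_k=B(\theta_1,\theta_2,z_k)$ on $A_k$, and $B_k=0$ elsewhere. Put $H_k=H([s_1]\mid\mathcal G_k,\theta_2)$. Since $\beta$ has mean zero, Pinsker's inequality and the chain rule give

$$\begin{aligned}\tfrac12\mathbb E[1_{A_k}\psi(\theta_2,z_k)^2]&\le I([s_1];B_k\mid\mathcal G_k,\theta_2,z_k)\\&\le H_k-H_{k+1}+H(B_k\mid\mathcal G_{k+1},\theta_2,z_k).\end{aligned}\tag{13}$$

Conditioning on $z_k$ changes neither $H_k$ nor $H_{k+1}$, because $z_k$ is generated from $\mathcal G_k$, $\theta_2$ and fresh randomness.

On $A_{k+1}$, the argument for (11) places the stage-$k$ value of $v$ within $CR\rho_{k+1}$ of the known number $\nu_{k+1}-\bar s_1\mu_{k+1}$. Thus $B_k$ is determined unless $z_k$ falls in that interval. This has probability at most $CR\rho_{k+1}\cdot R/\rho_k=C/R$. The last term of (13) is consequently at most $C/R+\mathbb P(A_k\setminus A_{k+1})$.

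Now $H_1\le\ln(MR^3+2)\le CN$ and $n\le R$. Summing (13) and using (12) yields

$$\sum_{k=1}^n\big(\mathbb E[1_{A_k}\Phi_{1,k}]\big)^2\le CN^3 .$$

Exchanging the generators gives the same bound for

$$\Phi_{2,k}=\frac{d_2\Delta_1}{M\Delta_2+d_2\Delta_1+\rho_k/R}.$$

Since $n\ge L/(7N)$, there is a deterministic $k\le n$ such that

$$\mathbb E[1_{A_k}(\Phi_{1,k}+\Phi_{2,k})]\le CN^2/\sqrt L.\tag{14}$$

*Step 5: The medians are accurate.* Fix this $k$ and put $q=\mathbb P(A_k\mid\mathcal F_{\tau_k})$. When $q>0$, we have $p_1\otimes p_2\le\pi_{\tau_k}/q$. By (6), the conditional probability of $A_k\cap\{\Delta_1+\Delta_2\le\rho_k/2\}$ is then at most $\min(q,2\delta/q)$. Together with (9), this gives

$$\mathbb P(A_k,\ \Delta_1+\Delta_2\le\rho_k/2)\le4\delta+\tfrac12\mathbb P(q<\tfrac12)\le7\delta .$$

Apply Markov's inequality to (14). With probability at least $1-11\delta$, the event $A_k$ occurs and

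$$\Delta_1+\Delta_2>\rho_k/2,\qquad \Phi_{1,k}+\Phi_{2,k}\le\frac{CN^2}{\delta\sqrt L}.\tag{15}$$

Consider such an outcome. If $\min(d_1,d_2)<1/R$, then $d_1d_2\le M/L$. Otherwise, assume by symmetry that $d_1\Delta_2^2\ge d_2\Delta_1^2$. Then $\Delta_2>0$, and

$$\frac{\Delta_1}{d_1\Delta_2}\le\frac1{\sqrt{d_1d_2}},\qquad \frac{\rho_k}{Rd_1\Delta_2}\le\frac2R\Big(\frac1{\sqrt{d_1d_2}}+\frac1{d_1}\Big)\le4 .$$

Therefore

$$\frac1{\Phi_{1,k}}\le \frac{M}{\sqrt{d_1d_2}}+5\le\frac{6M}{\sqrt{d_1d_2}}.$$

By (15), both cases give $d_1d_2\le CN^4/(\delta^2L)$. The estimates $\bar s_1,\bar s_2$ prove alternative 2). ∎

*Proof of Theorem 1:* Use Lemma 2 with $\delta=1/\ln L$ and $N=2(\ln L)^3$. Apply (5) to the joint law of the slopes and their estimates, with $Q$ the product of these two marginals.

In alternative 1), the success event has $Q$-probability at most $Ce^{-N}$, since $s_l$ has a bounded density. Hence

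$$\mathcal I_l\ge(\delta^2-\varepsilon)(N-C)-\ln2\ge\ln L .$$

In alternative 2), the product of the errors is at most $t=C(\ln L)^{14}/L$ with probability at least $1-11/\ln L$. For any fixed $u,u'$, independence and bounded densities give

$$\mathbb P(|s_i-u|\,|s_j-u'|\le t)\le Ct\ln(1/t)\le C(\ln L)^{15}/L .$$

By Lemma 1 and (5),

$$\mathcal I_i+\mathcal I_j\ge\Big(1-\frac{11}{\ln L}\Big)(\ln L-15\ln\ln L-C)-\ln2,$$

which implies (2). ∎

*Proof of Theorem 2:* Use Lemma 2 with $\delta=1/12$ and $N=\ln L$. Alternative 2) gives the claim directly. In alternative 1), estimate the other slope by $s^-$. The product of the errors is then at most $C/L$ with probability at least $1/144-\varepsilon\ge1/150$. ∎

*Proof of Theorem 3:* Since $\sum_i x_i(\lambda^*)=0$, equations (3) and (4) give

$$\tilde\lambda(k)-\lambda^*=-\frac{\sum_{j\ge2}\big[(s_j-\tilde s_j)(\lambda(k)-\lambda^*)+r2^{-k}\zeta_j(k)\big]}{s_1+\sum_{j\ge2}\tilde s_j}.$$

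Here $|s_j-\tilde s_j|\le rs^-/4$ and the denominator is at least $ms^-$. Let $\|\cdot\|$ denote the root mean square for fixed $\theta$. Then

$$\|\lambda(k+1)-\lambda^*\|\le\tfrac14\|\lambda(k)-\lambda^*\|+C2^{-k}.$$

As $|\lambda^*|\le\bar a/s^-$, it follows that

$$\|\lambda(k)-\lambda^*\|\le C2^{-k},\qquad\|\tilde\lambda(k)-\lambda^*\|\le Cr2^{-k}.\tag{16}$$

This proves accuracy with $\hat\lambda=\lambda(K)$.

Fix $i$ and partition $[s^-,s^+]$ into $n_i$ equal cells as follows. For $i=1$, take $n_1=\lceil r\sqrt L\rceil$. For $i\ge2$, split every announced cell into $\lceil\sqrt L\rceil$ parts, so that $n_i$ is of order $\sqrt L/r$. Also partition $[-\bar a/s^-,\bar a/s^-]$ into $\lceil2^K/r\rceil$ equal price cells.

Given the other data $\theta_{-i}$, we may use $(s_i,\lambda^*)$ as coordinates for $\theta_i$. Their conditional density is at most $M\bar p$. Round both coordinates to their cell midpoints $(s_i^\circ,\lambda^\circ)$. The corresponding supply line satisfies

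$$x_i^\circ(\lambda)-x_i(\lambda)=(s_i^\circ-s_i)(\lambda-\lambda^*)+(S-s_i+s_i^\circ)(\lambda^*-\lambda^\circ).\tag{17}$$

Rounding leaves the initial announcements unchanged. Given the earlier messages, it changes only the means of the Gaussian messages of generator $i$.

For $i\ge2$, this change is (17) evaluated at $\lambda(k)$. For $i=1$, its magnitude is at most $1/(ms^-)$ times that of (17) at $\tilde\lambda(k)$. By (16) and the chain rule, the relative entropy of the true transcript with respect to the rounded one is at most

$$C\Big(\frac{K}{r^2n_i^2}+1\Big)\le C\quad(i\ge2),\qquad C\Big(\frac{r^2K}{n_1^2}+1\Big)\le C\quad(i=1).$$

Let $P$ be the true law of $(\theta_{-i},s_i,\lambda^*,Y)$. Define $Q$ by keeping the law of $\theta_{-i}$, drawing $s_i$ and $\lambda^*$ independently and uniformly from their intervals, and generating $Y$ from the rounded data. The preceding bounds give $\mathrm{KL}(P\|Q)\le C$.

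Under $Q$, given its cell, $s_i$ is uniform and independent of $Y$. Hence $\mathcal I_i\le\ln n_i+C$, proving 1).

Under $Q$, the variables $\theta_i$ and $Y$ are also independent given $\theta_{-i}$ and the two cells. For $r=1$, this gives

$$I(\theta_i;Y)\le I(\theta_i;Y\mid\theta_{-i})\le\ln n_i+K\ln2+C\le L+\tfrac12\ln L+C .$$

Summing by Lemma 1 proves 2). Finally, for $r=1$, every estimate satisfies $Q(|\hat s_i-s_i|\le\gamma/\sqrt L)\le C\gamma$. Inequality (5) proves 3), after enlarging $C$. ∎

*Proof of Corollary 1:* Summing (2) over all pairs gives $\sum_i\mathcal I_i\ge\frac m2\ln L-O(\ln\ln L)$.

Write $s=(s_i)$ and $a=(a_i)$. Given $(s,Y)$, the $a_i$ are independent, so

$$\sum_i\mathbb E\operatorname{Var}(a_i\mid s,Y)=\mathbb E[S^2\operatorname{Var}(\lambda^*\mid s,Y)]\le M^2\varepsilon^2 .$$

The Gaussian law maximizes differential entropy at a given variance. Therefore $h(a\mid s,Y)\le-mL+C$, whereas Assumption 1 gives $h(a\mid s)\ge-C$. It follows that

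$$I(\theta;Y)=I(s;Y)+I(a;Y\mid s)\ge\sum_i\mathcal I_i+mL-C.$$

Theorem 3 with $r=1$ supplies both matching upper bounds.

The conditions $e_i+e_j\ge1$ are necessary by (2). For sufficiency, relabel so that $e_1$ is smallest, and put $e_*=\min(e_1,1/2)$. Theorem 3 with $r=L^{e_*-1/2}$ gives exponent at most $e_*\le e_1$ for generator 1, and at most $1-e_*\le e_j$ for each other generator $j$. ∎
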